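\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variance Reduction with Barzilai-Borwein Weights: $K^{1/3}$ Epochs, up to Logarithms, for Large Sums with Pointwise Condition Number $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ convex functions whose Hessians have condition number at most $K$ at every point. The size of the Hessians may vary freely with the point and the component. In this setting the scalar Barzilai-Borwein (BB) model of each component has relative error bounded away from one. We propose a variance reduced method that uses the BB scalars as sampling weights. For $n\ge K^{2/3}$ it minimizes the average over a bounded convex set with $\tilde O(nK^{1/3})$ component values and gradients in expectation. Global constants and the accuracy enter only through logarithms.

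We prove a matching lower bound for all randomized algorithms, even with exact Hessians. If the components are also $L$-smooth and $\mu$-strongly convex, with $K\le L/\mu$ and $n\ge K^{2/3}$, then the dimension-free oracle complexity is $\min\{nK^{1/3},\,n+\sqrt{nL/\mu}\}$, up to factors polylogarithmic in $n$, $L/\mu$ and the accuracy. When $L/\mu\ge nK$, methods that choose components independently of the oracle's answers need $\Omega(n\sqrt K)$ calls. These include SVRG with BB or Hessian control variates.
\end{abstract}

\section{Introduction}

Empirical risk minimization leads to problems of the form
\begin{equation}\label{eq:problem}
\min_{w} F(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
where each $f_i:\R^d\to\R$ is convex and differentiable, and $n$ is large. We measure cost in oracle calls. One call returns $f_i(w)$ and $\nabla f_i(w)$ for a chosen pair $(i,w)$.

The classical theory assumes that each $f_i$ is $L$-smooth and $\mu$-strongly convex. Put $Q=L/\mu$. Up to logarithms, the stochastic variance reduced gradient method (SVRG) \cite{JZ} needs $n+Q$ calls. Accelerated variance reduction \cite{AZ} needs $n+\sqrt{nQ}$ calls, which is optimal for that class \cite{WS}.

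Curvature information has been added to SVRG in the hope of weakening the dependence on $Q$. Tan et al.\ \cite{Tan} use the Barzilai-Borwein (BB) scalar \cite{BB} in the step size. Gower et al.\ \cite{Gower} put component Hessians in the control variate. Tankaria and Yamashita \cite{TY} replace those Hessians by one BB scalar per component. The global guarantees of these methods still depend polynomially on $Q$. This leaves open how much can be gained when a scalar really is a useful model of each component Hessian.

To make the question precise, take $s=w-w'\neq0$ and $y=\nabla f_i(w)-\nabla f_i(w')$. The BB scalar is $\beta=\ip sy/\|s\|^2$. We assume that it always explains a fixed fraction of the gradient difference:
\begin{equation}\label{eq:BB}
\|y-\beta s\|^2\le\Bigl(1-\frac1K\Bigr)\|y\|^2 .
\end{equation}
This is a version of \cite[Assumption 4.2]{TY} with a constant below one, imposed on each component and with the scalar computed from the same pair. It holds whenever
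\begin{equation}\label{eq:pointwise}
\lambda_{\max}(\nabla^2f_i(w))\le K\lambda_{\min}(\nabla^2f_i(w))\qquad\text{for all $i$ and $w$.}
\end{equation}
We call $K$ the \emph{pointwise condition number}. It compares eigenvalues of a single matrix, whereas $Q$ compares eigenvalues across different points and components. For example, $f_i(w)=\gamma_i\|w-a_i\|^p$ with $p>2$ satisfies \eqref{eq:pointwise} with $K=p-1$ for arbitrary weights $\gamma_i>0$, although $Q=\infty$.

Table~\ref{tab} summarizes the answer.

\begin{table}[h]
\centering
\caption{Oracle calls up to logarithmic factors, for $K\le Q$ and $n\ge K^{2/3}$}\label{tab}
\begin{tabular}{|l||c|c|}
\hline
& Upper bound & Lower bound\\ \hline\hline
SVRG \cite{JZ} & $n+Q$ & \\ \hline
Katyusha \cite{AZ} & $n+\sqrt{nQ}$ & \\ \hline
BB weights (proposed) & $nK^{1/3}$ & \\ \hline
Non-adaptive choice of components, $Q\ge nK$ & & $n\sqrt K$\\ \hline
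All randomized algorithms & & $\min\{nK^{1/3},\,n+\sqrt{nQ}\}$\\ \hline
\end{tabular}
\end{table}

The contributions of this paper are the following.
\begin{itemize}
\item Under \eqref{eq:BB}, we minimize $F$ over a bounded convex set with $\tilde O(nK^{1/3}+n^{6/11}K^{7/11})$ calls in expectation (Theorem~\ref{thm:upper}). No smoothness or strong convexity constant is needed. The first term dominates when $n\ge K^{2/3}$.
\item We prove a lower bound for all randomized algorithms with access to all derivatives, in sufficiently high dimension. For $n\ge K^{2/3}$ it determines the complexity in terms of $n$, $K$ and $Q$ up to logarithms (Theorems~\ref{thm:lower} and \ref{thm:main}). In that range, an accurate scalar model improves on the classical rate once $Q$ exceeds about $nK^{2/3}$, and not before.
\item We show that the choice of components must be adaptive. If it is not, and $Q\ge nK$, then $\Omega(n\sqrt K)$ calls are needed whatever the control variate (Theorem~\ref{thm:oblivious}).
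\end{itemize}

Section 2 reviews the earlier work that we build on. Section 3 describes the method and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

\section{The existing methods}

Given a snapshot $\tw$, the methods of \cite{JZ,Gower,TY} draw $i$ uniformly and use the gradient estimate
\[
\nabla f_i(w)-\nabla f_i(\tw)+\nabla F(\tw)+(A-A_i)(w-\tw),\qquad A=\frac1n\sum_iA_i .
\]
Here $A_i$ is zero in SVRG, a Hessian in SVRG-2, and a BB scalar in SVRG-2BB. The sequence of components does not depend on the oracle's answers. We call such methods \emph{index-oblivious}.

Sampling according to global smoothness constants is analyzed in \cite{XZ,AZ}. Local smoothness is exploited in \cite{VLZ,MM}, with guarantees in terms of constants that hold over a region. Limits of second-order information on the classical class are shown in \cite{AS}. The recent second-order methods \cite{TK,ZCLZ} rely on Lipschitz bounds for the Hessians, which we do not assume.

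We use one published complexity bound, for Katyusha \cite[Theorem 2.1]{AZ}. If each $f_i$ is $L$-smooth and $\mu$-strongly convex, then $O((n+\sqrt{nQ})\ln(1/\varepsilon))$ calls reduce the expected optimality gap by a factor $\varepsilon\le1/2$.

Several of our tools adapt known ideas.
\begin{itemize}
\item Condition \eqref{eq:BB} says that $\nabla f_i$ is $\delta$-monotone with $\delta=K^{-1/2}$. Such maps are quasisymmetric \cite{Kov,KMW}, and Lemma~\ref{lem:ball} is an elementary quantitative statement of this kind.
\item Our inner loop is a form of stochastic dual coordinate ascent \cite{SZ}, or block-coordinate Frank-Wolfe \cite{LJ}.
\item Our outer loop is an accelerated level method \cite{LNN,Lan}. Its exponent is that of ball acceleration \cite{Ball}, which uses $r^{-2/3}$ minimizations over balls of relative radius $r$.
\item Carmon et al.\ \cite{Inside} combine ball acceleration with sampling to minimize a maximum of Lipschitz functions. Their lower bound hides the links of a chain in random components. We use that device, with the flat regions of \cite{WS}.
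\end{itemize}
What is new in the upper bound is that BB scalars on long secants give sampling weights that are valid on a whole ball, and that their total is bounded by the optimality gap of a suitably averaged objective. What is new in the lower bound is that a hidden component can change its scale by a large factor while satisfying \eqref{eq:pointwise}.

\section{Variance reduction with Barzilai-Borwein weights}

We minimize $F$ over a known compact convex set $X$. After rescaling, we may assume that $X$ has diameter at most $1$ and that $\|\nabla F\|\le1$ on $X$. Let $w_*$ be a minimizer, let $F_*=F(w_*)$, and let $\varepsilon\in(0,1/2]$ be the target error. The parameters are
\begin{equation}\label{eq:param}
\Lambda=\Bigl\lceil\ln\frac{100K}{\varepsilon}\Bigr\rceil,\quad
\nu=\Bigl\lceil\Bigl(\frac{K^{2/3}}{n}\Bigr)^{3/11}\Bigr\rceil,\quad
m=\nu\Lambda,\quad \tau=(Km^2)^{-1/3},\quad
\eta=\min\Bigl\{1,\frac{\tau\nu^2}{128}\Bigr\}.
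\end{equation}
In the main case $n\ge K^{2/3}$ we have $\nu=1$.

\subsection{Averaging along a secant}

A BB scalar controls the gradient on a ball whose radius is about $K^{-1/2}$ times the length of the secant. We therefore want long secants on which $F$ stays small. To obtain them, we minimize an average of $F$ along a segment that starts at the snapshot $\tw\in X$.

Put $c_j=\frac12+\frac j{2m}$ for $|j|\le m$. Let $\pi_j$, $|j|<m$, be probabilities proportional to $e^{-|j|/\nu}$. By symmetry, $\sum_j\pi_jc_j=1/2$. For each of the $N=n(2m-1)$ pairs $a=(i,j)$, define
\[
\phi_a(x)=\frac{\pi_j}{n}\bigl(f_i(\tw+c_jx)-f_i(\tw)\bigr),\qquad
\Phi(x)=\sum_a\phi_a(x)=\sum_j\pi_jF(\tw+c_jx)-F(\tw).
\]
The displacement $x$ ranges over $Y=X-\tw$.

\subsection{One epoch}

An epoch approximately minimizes $\Phi$ on a small set and certifies the result with an affine minorant. It stores an affine minorant $\ell_a$ of each $\phi_a$. We write $\ell=\sum_a\ell_a$.

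\begin{alg}[Epoch]\label{alg:epoch}
The input is a point $x\ne0$, a radius $0<r\le\|x\|/(32m\sqrt K)$, and a compact convex set $S\ni x$ all of whose points are within distance $r$ of $x$.
\begin{enumerate}
\item Put $s=x/(8m)$. For each $a=(i,j)$, compute the BB scalar $\beta_a$ of $f_i$ from the two points $\tw+c_jx\pm s$. Set $b_a=2\pi_j\beta_a\|s\|^2/n$ and $b=\sum_ab_a$.
\item Let $\ell_a$ be the tangent plane of $\phi_a$ at $x$. If $b=0$, return a minimizer $x^+$ of $\ell$ on $S$, together with $\ell$.
\item Set
\[
p_a=\frac{b_a}{2b}+\frac1{2N},\qquad \theta=\frac1{\lceil2N+16\eta^{-2}\rceil},\qquad t_0=\Bigl\lceil\frac1\theta\ln\frac4\eta\Bigr\rceil,\qquad \rho=\frac{\eta b}{r^2}.
\]
Draw $T$ uniformly from $\{t_0,\dots,t_0+1/\theta-1\}$.
\item For $t=0,\dots,T$, let $x_t$ minimize $\ell+\frac\rho2\|\cdot-x\|^2$ on $S$. If $t<T$, draw $a$ with probability $p_a$ and update
\[
\ell_a\leftarrow\Bigl(1-\frac\theta{p_a}\Bigr)\ell_a+\frac\theta{p_a}\bigl(\phi_a(x_t)+\ip{\nabla\phi_a(x_t)}{\cdot-x_t}\bigr).
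\]
\item If $\Phi(x_T)-\ell(x_T)\le\eta b/2$, return $x^+=x_T$ and $\ell$. Otherwise go to step 2.
\end{enumerate}
\end{alg}

\subsection{The accelerated method}

A stage chains epochs together on a hyperplane that avoids the origin, which keeps the secants long. It either finds a decrease or excludes a large part of the hyperplane.

\begin{alg}[Stage]\label{alg:stage}
The input is $h>0$ and $q\in Y\setminus\{0\}$. Put $\Pi=\{z:\ip qz=\|q\|^2\}$ and $r=\|q\|/(32m\sqrt K)$. Start with $C=Y$ and $u=z=q$, and repeat the following steps.
\begin{enumerate}
\item Run Algorithm~\ref{alg:epoch} with $x=(1-\tau)u+\tau z$ and
\[
S=\{(1-\tau)u+\tau z':\ z'\in C\cap\Pi,\ \tau\|z'-z\|\le r\}.
\]
If $\Phi(x^+)\le-h/8$, stop with \emph{success} and return $x^+$.
\item Replace $C$ by $C\cap\{\ell\le-h/4\}$. If $C\cap\Pi$ has no point of norm at most $2\|q\|$, stop with \emph{failure} and return $C$.
\item Let $z^+$ be the point of least norm in $C\cap\Pi$. If $\tau\|z^+-z\|\le r$, \emph{accept} the epoch and set $u=x^+$. Otherwise \emph{reject} it and keep $u$. In both cases set $z=z^+$.
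\end{enumerate}
\end{alg}

The points $u,z,x,x^+$ stay in $Y\cap\Pi$. Hence $\|x\|\ge\|q\|$, and every call to Algorithm~\ref{alg:epoch} has a valid input.

\begin{alg}[Complete method]\label{alg:main}
Start with any $\tw\in X$ and $h=1$.
\begin{enumerate}
\item If $h\le\varepsilon/2$, output $\tw$. Otherwise set $P=\{z\in Y:\ip{\nabla F(\tw)}z\le-h\}$.
\item If $P$ is empty, halve $h$ and go to step 1. Otherwise run Algorithm~\ref{alg:stage} with the point $q$ of least norm in $P$.
\item On success, replace $\tw$ by the point $\tw+c_jx^+$, $|j|<m$, with the least value of $F$. Redefine $Y$ and $\Phi$ accordingly, and go to step 1.
\item On failure, replace $P$ by $\{z\in P:\ z\in C,\ z/2\in C\}$ and go to step 2.
\end{enumerate}
\end{alg}

\begin{remark}
We count only oracle calls. The method also stores $N$ affine functions and computes projections onto explicitly known convex sets.
\end{remark}

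\section{Convergence analysis}

\begin{asm}\label{asm:BB}
Each $f_i$ is convex and differentiable on $\R^d$, and satisfies \eqref{eq:BB} for all pairs of distinct points, where $K\ge1$ is known.
\end{asm}

Since $\ip sy\ge0$ and $\|y-\beta s\|^2=\|y\|^2-\ip sy^2/\|s\|^2$, condition \eqref{eq:BB} is equivalent to
\begin{equation}\label{eq:angle}
\|s\|\,\|y\|\le\sqrt K\,\ip sy .
\end{equation}
For twice continuously differentiable components, \eqref{eq:pointwise} implies \eqref{eq:angle}. Indeed, $y=\bar Hs$, where $\bar H$ is the average Hessian along the segment. This matrix also satisfies $\lambda_{\max}\le K\lambda_{\min}$, because $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave. Hence $\|y\|^2\le\lambda_{\max}(\bar H)\ip sy\le K\ip sy^2/\|s\|^2$.

The next assumption is needed only for the comparison with the classical theory.

\begin{asm}\label{asm:Q}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $L$ and $\mu$ are known. We write $Q=L/\mu$.
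\end{asm}

The first lemma shows that one BB scalar controls the gradient in every direction on a ball. It also bounds that scalar by a second difference along any nearby segment.

\begin{lemma}\label{lem:ball}
Let $f$ be a differentiable convex function satisfying \eqref{eq:angle}. Fix $w$ and $s\ne0$, and put
\[
g_\pm=\nabla f(w\pm s),\qquad g=\tfrac12(g_++g_-),\qquad B=\ip{g_+-g_-}s,\qquad r_0=\frac{\|s\|}{4\sqrt K}.
\]
Thus $B=2\beta\|s\|^2$, where $\beta$ is the BB scalar of the points $w\pm s$.
\begin{itemize}
\item[(i)] If $\|v\|\le r_0$, then $\|\nabla f(w+v)-g\|\le B/(4r_0)$.
\item[(ii)] If $w_\pm=w\pm4s+v_\pm$ with $\|v_\pm\|\le r_0$, then
$B\le f(w_+)+f(w_-)-2f\bigl(\frac{w_++w_-}2\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $y_+=g_+-\nabla f(w+v)$ and $y_-=\nabla f(w+v)-g_-$. By \eqref{eq:angle}, $\ip{y_\pm}{s\mp v}\ge\|y_\pm\|\,\|s\mp v\|/\sqrt K$. Therefore
\[
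\ip{y_\pm}s\ge\|y_\pm\|\Bigl(\frac{\|s\|}{\sqrt K}-2\|v\|\Bigr)\ge2r_0\|y_\pm\|.
\]
Adding the two inequalities gives $B\ge2r_0(\|y_+\|+\|y_-\|)$. Since $\nabla f(w+v)-g=(y_--y_+)/2$, the claim follows.

(ii) Integrating (i) gives
\begin{equation}\label{eq:lin}
f(w+v)\le f(w)+\ip gv+B/4\qquad(\|v\|\le r_0).
\end{equation}
By convexity, $\pm\ip{g_\pm}s\le f(w\pm2s)-f(w\pm s)$ and $f(w+s)+f(w-s)\ge2f(w)$. Also, $w\pm2s$ is the midpoint of $w_\pm$ and $w-v_\pm$. Hence
\[
B\le f(w+2s)+f(w-2s)-2f(w)\le\frac{f(w_+)+f(w_-)}2+\frac{f(w-v_+)+f(w-v_-)}2-2f(w).
\]
Let $\bar v=(v_++v_-)/2$, so that $(w_++w_-)/2=w+\bar v$. Apply \eqref{eq:lin} to $-v_+$, $-v_-$ and $\bar v$. The linear terms cancel, and we get
\[
\frac{f(w-v_+)+f(w-v_-)}2-2f(w)\le\frac B2-f(w+\bar v).
\]
Combining the last two displays proves (ii).
\end{proof}

The next lemma bounds the error of an epoch by the total BB weight $b$.

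\begin{lemma}\label{lem:epoch}
Under Assumption~\ref{asm:BB}, Algorithm~\ref{alg:epoch} makes $O((N+\eta^{-2})\ln(4/\eta))$ calls in expectation. It returns $x^+\in S$ and an affine function $\ell$ such that $\ell\le\Phi$ on $\R^d$ and
\[
\Phi(x^+)\le\min_S\ell+\eta b .
\]
\end{lemma}

\begin{proof}
We have $r\le\|s\|/(4\sqrt K)$ and $0\le c_j\le1$. Lemma~\ref{lem:ball}(i) therefore gives
\begin{equation}\label{eq:osc}
\|\nabla\phi_a(x')-\nabla\phi_a(x'')\|\le\frac{b_a}{2r}\qquad(x',x''\in S).
\end{equation}
If $b=0$, then $\Phi=\ell$ on $S$ and we are done. Suppose that $b>0$. Since $\theta\le p_a$, each $\ell_a$ is always a convex combination of tangent planes of $\phi_a$ at points of $S$. In particular, $\ell\le\Phi$.

Imagine that the updates in step 4 continue indefinitely, and let $\ell^t$ be the minorant that defines $x_t$. Put
\[
\Gamma_t=\Phi(x_t)-\ell^t(x_t),\qquad
\delta_t=\min_S\Bigl(\Phi+\frac\rho2\|\cdot-x\|^2\Bigr)-\min_S\Bigl(\ell^t+\frac\rho2\|\cdot-x\|^2\Bigr).
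\]
Then $0\le\delta_t\le\Gamma_t$. By \eqref{eq:osc}, $\Gamma_0\le b/2$.

If $a$ is drawn, the affine function $\ell^{t+1}-\ell^t$ has value $(\theta/p_a)(\phi_a-\ell_a^t)(x_t)$ at $x_t$. The conditional mean of this value is $\theta\Gamma_t$. By \eqref{eq:osc}, the gradient of $\ell^{t+1}-\ell^t$ has norm at most $(\theta/p_a)b_a/(2r)\le\theta b/r$. On $S$, the function $\ell^t+\frac\rho2\|\cdot-x\|^2$ exceeds its minimum by at least $\frac\rho2\|\cdot-x_t\|^2$. Completing the square gives
\begin{equation}\label{eq:rec}
\E\delta_{t+1}\le\E\delta_t-\theta\,\E\Gamma_t+\frac{(\theta b/r)^2}{2\rho}
\le\E\delta_t-\theta\,\E\Gamma_t+\theta\,\frac{\eta b}{32},
\end{equation}
where we used $\theta\le\eta^2/16$.

Since $\Gamma_t\ge\delta_t$, it follows that $\E\delta_{t_0}\le(1-\theta)^{t_0}b/2+\eta b/32\le5\eta b/32$. Summing \eqref{eq:rec} over the $1/\theta$ possible values of $T$ gives $\E\Gamma_T\le6\eta b/32<\eta b/4$. By Markov's inequality, step 5 succeeds with probability at least $1/2$. Each attempt costs $O(N+t_0)$ calls, which proves the cost bound. On success,
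\[
\Phi(x_T)\le\ell(x_T)+\frac{\eta b}2\le\min_S\ell+\frac{\rho r^2}2+\frac{\eta b}2=\min_S\ell+\eta b.\qedhere
\]
\end{proof}

We now bound $b$ by the objective value at the \emph{output} of the epoch. This bound takes the place of a smoothness constant.

\begin{lemma}\label{lem:self}
Suppose that Assumption~\ref{asm:BB} holds, $h>\varepsilon/2$ and $F(\tw)-F_*\le2h$. Put $\Delta(\cdot)=\Phi(\cdot)+h/4$. Then every epoch of Algorithm~\ref{alg:stage} satisfies
\[
b\le\frac2{\nu^2}\bigl(\Delta(x^+)+2h\bigr).
\]
\end{lemma}

\begin{proof}
Let $\gamma_j=F(\tw+c_jx^+)-F_*\in[0,1]$. Apply Lemma~\ref{lem:ball}(ii) to $f_i$ with $w=\tw+c_jx$ and $w_\pm=\tw+c_{j\pm1}x^+$. This is allowed because $w\pm4s=\tw+c_{j\pm1}x$ and $\|x^+-x\|\le r\le r_0$. Summing with the weights $\pi_j/n$ gives
\[
b\le\sum_{|j|<m}\pi_j(\gamma_{j+1}+\gamma_{j-1}-2\gamma_j).
\]
For $|j|<m$, the coefficient of $\gamma_j$ on the right is at most $(2\cosh(1/\nu)-2)\pi_j\le2\pi_j/\nu^2$. The terms $\gamma_{\pm m}$ contribute at most $2e^{-(m-1)/\nu}\le2e^{1-\Lambda}$. This is at most $h/(2\nu^2)$, because $\nu^2\le4K$ and $h>\varepsilon/2$. Finally,
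\[
\sum_j\pi_j\gamma_j=\Phi(x^+)+F(\tw)-F_*\le\Phi(x^+)+2h.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stage}
Under the hypotheses of Lemma~\ref{lem:self}, with $h\le1$, Algorithm~\ref{alg:stage} stops after $O(\Lambda/\tau)$ epochs. Throughout the stage, $C\supseteq\{z\in Y:\Phi(z)\le-h/4\}$.
\end{lemma}

\begin{proof}
The inclusion holds because every $\ell$ is a minorant of $\Phi$.

The convex sets $C\cap\Pi$ decrease, so their points of least norm satisfy $\|z^+\|^2\ge\|z\|^2+\|z^+-z\|^2$. These norms lie in $[\|q\|,2\|q\|]$. The number of rejected epochs is therefore at most
\[
\frac{3\|q\|^2\tau^2}{r^2}=3072Km^2\tau^2=\frac{3072}\tau .
\]

In an accepted epoch, $(1-\tau)u+\tau z^+\in S$ and $\ell(z^+)\le-h/4$. Lemmas~\ref{lem:epoch} and \ref{lem:self} give
\[
\Delta(x^+)\le(1-\tau)\Delta(u)+\eta b\le(1-\tau)\Delta(u)+\frac\tau{64}\bigl(\Delta(x^+)+2h\bigr).
\]
The stage did not stop with success, so $\Delta(x^+)>h/8$. The last term is thus at most $\frac{17\tau}{64}\Delta(x^+)\le\frac\tau2\Delta(x^+)$. Consequently
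\[
\Delta(x^+)\le\frac{1-\tau}{1-\tau/2}\,\Delta(u)\le\Bigl(1-\frac\tau2\Bigr)\Delta(u).
\]
Initially $\Delta(u)\le1$. Hence at most $(2/\tau)\ln(8/h)\le2\Lambda/\tau$ epochs are accepted.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asm:BB} holds, and let $\varepsilon\in(0,1/2]$.
\begin{itemize}
\item[(i)] Let $X$ be compact and convex. Let $D$ and $G$ be known bounds on its diameter and on $\|\nabla F\|$ over $X$. After rescaling, Algorithm~\ref{alg:main} outputs $\tw\in X$ with $F(\tw)-\min_XF\le\varepsilon GD$ almost surely. Its expected number of calls is
\[
O\Bigl(\bigl(nK^{1/3}+n^{6/11}K^{7/11}\bigr)\ln^6\frac{2K}\varepsilon\Bigr).
\]
\item[(ii)] Suppose also that Assumption~\ref{asm:Q} holds with $K\le Q$. From any $w_0$, the unconstrained optimality gap can be reduced by a factor $\varepsilon$ with the same bound, where $\ln(2K/\varepsilon)$ is replaced by $\ln(2Q/\varepsilon)$.
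\end{itemize}
\end{theorem}

\begin{proof}
(i) Rescaling preserves \eqref{eq:angle}, so let $G=D=1$.

\emph{Correctness.} We claim that $F(\tw)-F_*\le2h$ throughout. This holds initially. A success lowers $F(\tw)$ by at least $h/8$ and so preserves it. It remains to show that $P$ cannot become empty while $F(\tw)-F_*\ge h$. In that case, $z_*=w_*-\tw$ belongs to the initial $P$ by convexity. Since $\sum_j\pi_jc_j=1/2$, convexity also gives $\Phi(z_*)\le-h/2$ and $\Phi(z_*/2)\le-h/4$. By Lemma~\ref{lem:stage}, $z_*$ is never removed from $P$. This proves the claim, so the output has error at most $\varepsilon$.

\emph{Number of stages.} Suppose that a stage with input $q$ fails, and let $q'$ be the point of least norm in the new $P$. We claim that $\|q'\|>2\|q\|$. Since $q'$ lies in the old $P$, we have $\ip q{q'}\ge\|q\|^2$. If $\|q'\|\le2\|q\|$, then $\xi=\|q\|^2/\ip q{q'}$ lies in $[1/2,1]$. Both $q'$ and $q'/2$ belong to $C$. Hence $\xi q'$ is a point of $C\cap\Pi$ of norm at most $2\|q\|$, which contradicts the failure.

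Every point of $P$ has norm in $[h,1]$. Thus $O(\Lambda)$ stages occur between consecutive visits to step 1. There are $O(\Lambda)$ values of $h$, and at most $16$ successes for each. The total number of stages is $O(\Lambda^2)$.

\emph{Cost.} A stage has $O(\Lambda/\tau)=O(\Lambda^{5/3}\nu^{2/3}K^{1/3})$ epochs. By \eqref{eq:param}, $N=O(n\nu\Lambda)$, $\ln(4/\eta)=O(\Lambda)$ and
\[
\eta^{-2}=O\bigl(1+\Lambda^{4/3}K^{2/3}\nu^{-8/3}\bigr)=O(n\nu\Lambda^{4/3}).
\]
Given the past, each epoch therefore costs $O(n\nu\Lambda^{7/3})$ calls in expectation. The total is $O(n\nu^{5/3}K^{1/3}\Lambda^6)$, which also covers the calls at the snapshots. Substituting $\nu^{5/3}=O(1+K^{10/33}n^{-5/11})$ proves (i).

(ii) Let $g_0=\|\nabla F(w_0)\|$, which we may assume positive. The ball $X$ of radius $g_0/\mu$ about $w_0$ contains the minimizer. Take $D=2g_0/\mu$ and $G=2Qg_0$. Since $g_0^2\le2L(F(w_0)-F_*)$, we have $GD\le8Q^2(F(w_0)-F_*)$. Apply (i) with accuracy $\varepsilon/(8Q^2)$.
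\end{proof}

\section{Lower bounds}

In this section a call may return the value and all derivatives of $f_i$ at any point of $\R^d$. The starting point is $w_0=0$.

\subsection{A hidden chain}

Fix a smooth convex function $\chi$ with $0\le\chi''\le1$, $\chi(t)=0$ for $t\le0$, and $\chi(t)=t-1$ for $t\ge2$. Then $0\le\chi'\le1$ and $t-1\le\chi(t)\le\max\{t,0\}$.

Given an integer $k\ge1$ and a number $H\ge11$, put $\sigma=k^{3/2}H$. Let $v_1,\dots,v_k$ be a uniformly random orthonormal system in $\R^d$. Define
\[
A_1(w)=kH-\sigma\ip{v_1}w,\qquad A_j(w)=\sigma\ip{v_{j-1}-v_j}w\quad(2\le j\le k),
\]
\[
R(w)=\sqrt{1+\|w\|^2},\qquad \chi_j(w)=\chi\bigl(A_j(w)-R(w)\bigr).
\]
We call $\chi_j$ the $j$th \emph{link}. All links vanish at the unit vector $\bar w=k^{-1/2}\sum_jv_j$. Note that $\|\nabla R\|\le1$ and $0\preceq\nabla^2R\preceq I$.

In our instances, link $j$ occurs in a single component $i_j$, and the vectors $v_j$ occur only through the links. Fix the random seed of an algorithm that makes at most $T$ calls. Its \emph{simulated run} keeps a counter $J$, initially $0$. If $J<k$ and component $i_{J+1}$ is called, then $J$ increases by one. Each call is then answered with the links $j>J$ replaced by zero.

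\begin{lemma}\label{lem:hide}
Fix $i_1,\dots,i_k$, and let $d\ge k+16\sigma^2k(T+1)$. With probability at least $3/4$, both of the following hold.
\begin{itemize}
\item[(i)] The true run equals the simulated run.
\item[(ii)] If the final counter is less than $k$, then the output $w$ satisfies $\|w\|^2+\frac1k\sum_j\chi_j(w)\ge H-3$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the $t$th query point $w$ of the simulated run, and treat the output as a last query. The event that the counter equals $J$ just before this query is determined by $v_1,\dots,v_J$. On that event, so is $w$. Given these vectors, each $v_j$ with $j>J$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the bound
\begin{equation}\label{eq:good}
\sigma|\ip{v_j}w|\le\|w\|/2
\end{equation}
fails with probability at most $4\sigma^2/(d-k)$. By a union bound, with probability at least $3/4$ it holds at every query for all $j>J$.

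On this event, $A_j(w)\le\|w\|<R(w)$ for $j\ge J+2$, so these links vanish near $w$. Link $J+1$ is included in the simulated answer whenever its component is called. All simulated answers are therefore correct, which proves (i).

For (ii), note that $\sum_jA_j(w)=kH-\sigma\ip{v_k}w$. Using \eqref{eq:good}, $\chi(t)\ge t-1$ and $R(w)\le1+\|w\|$, we obtain
\[
\|w\|^2+\frac1k\sum_j\chi_j(w)\ge H-2+\|w\|^2-\frac32\|w\|\ge H-3.\qedhere
\]
\end{proof}

\subsection{All randomized algorithms}

\begin{theorem}\label{thm:lower}
Let $1\le k\le n/2$ and $H=2\ln n+13$, and let $d$ be sufficiently large. For every randomized algorithm that makes at most $nk/32$ calls, there are infinitely differentiable components with the following properties. They satisfy \eqref{eq:pointwise} with $K=21k^3H^2$, and Assumption~\ref{asm:Q} with $Q=42nk^2H^2$. With probability at least $1/2$, the output $w$ satisfies
\[
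F(w)-F_*>\tfrac12\bigl(F(0)-F_*\bigr).
\]
\end{theorem}

\begin{proof}
Put $M=n/k$ and $\psi(t)=M\ln(1+e^t/M)$. Choose distinct indices $i_1,\dots,i_k$ uniformly at random, independently of the vectors $v_j$. Set
\[
f_{i_j}(w)=\psi\bigl(\|w\|^2+\chi_j(w)\bigr),\qquad f_i(w)=\psi(\|w\|^2)\quad\text{for all other }i.
\]

\emph{Conditioning.} For $t\ge0$ we have
\[
\tfrac12\le\psi'(t)\le M,\qquad 0\le\psi''(t)\le\psi'(t)\min\{1,Me^{-t}\}.
\]
Write any component as $\psi(U)$, so that $U(w)\ge\|w\|^2$. Since $\|\nabla A_j-\nabla R\|\le2\sigma$,
\[
I\preceq\nabla^2U\preceq(2+4\sigma^2)I,\qquad\|\nabla U\|^2\le8\|w\|^2+8\sigma^2 .
\]
Moreover, $t\min\{1,Me^{-t}\}\le\max\{1,\ln M\}\le\sigma^2$ for $t\ge0$. Hence $\psi''(U)\|\nabla U\|^2\le16\sigma^2\psi'(U)$, and
\[
\psi'(U)I\preceq\psi'(U)\nabla^2U+\psi''(U)\nabla U\nabla U^T\preceq21\sigma^2\psi'(U)I .
\]
This proves \eqref{eq:pointwise}. It also proves Assumption~\ref{asm:Q} with $\mu=1/2$ and $L=21\sigma^2M$.

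\emph{Finding the links.} Fix the seed and the vectors $v_j$. Until the counter reaches $J$, the simulated run depends only on $i_1,\dots,i_J$. Given these indices, $i_{J+1}$ is uniform among at least $n/2$ candidates. The sequence of components that the algorithm calls until it meets $i_{J+1}$ is then fixed. So the counter advances within the next $n/16$ calls with probability at most $1/8$.

The expected number of such quick advances is at most $k/8$. To reach $J=k$ within $nk/32$ calls, at least $k/2$ advances must be quick. By Markov's inequality, this has probability at most $1/4$.

\emph{The gap.} By Lemma~\ref{lem:hide}, with probability at least $1/2$ the true output satisfies the inequality in part (ii) of that lemma. Since $\psi(t)\ge\max\{0,M(t-\ln M)\}$, we then have $F(w)\ge H-3-\ln n$. On the other hand, $0<F_*\le F(\bar w)=\psi(1)<3$. Also $F(0)\le1+H$, because $\psi(t)\le1+Mt$ for $t\ge0$ and only the first link is nonzero at $0$. Therefore
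\[
F(w)-F_*>\ln n+7=\tfrac12(1+H)>\tfrac12\bigl(F(0)-F_*\bigr).
\]
This holds with probability at least $1/2$ for every seed. Averaging gives a fixed instance with the stated property.
\end{proof}

Let $\mathcal N(n,K,Q,\varepsilon)$ be the least $T$ with the following property. In every dimension, some randomized algorithm with at most $T$ calls reduces the initial optimality gap by a factor $\varepsilon$, with probability at least $2/3$, on every instance that satisfies Assumptions~\ref{asm:BB} and \ref{asm:Q}.

\begin{theorem}\label{thm:main}
Let $1\le K\le Q$, $n\ge\max\{2,K^{2/3}\}$ and $\varepsilon\in(0,1/2]$. Put $W=\min\{nK^{1/3},\,n+\sqrt{nQ}\}$. There are absolute constants $C_1,C_2>0$ such that
\[
C_1\frac W{\ln n}\le\mathcal N(n,K,Q,\varepsilon)\le C_2W\ln^6\frac{2Q}\varepsilon .
\]
The upper bound uses only values and gradients. The lower bound allows all derivatives, and holds already for smooth components that satisfy \eqref{eq:pointwise}.
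\end{theorem}

\begin{proof}
For $n\ge K^{2/3}$ we have $n^{6/11}K^{7/11}\le nK^{1/3}$. The upper bound follows from Theorem~\ref{thm:upper}(ii), the bound for Katyusha in Section 2, and Markov's inequality.

For the lower bound, let $H=2\ln n+13$ and
\[
k=\Bigl\lfloor\min\Bigl\{\Bigl(\frac K{21H^2}\Bigr)^{1/3},\Bigl(\frac Q{42nH^2}\Bigr)^{1/2}\Bigr\}\Bigr\rfloor .
\]
Then $k\le n/2$. If $k\ge1$, then $Q\ge n$, and Theorem~\ref{thm:lower} gives $\mathcal N>nk/32=\Omega(W/\ln n)$.

If $k=0$, then $W=O(n\ln n)$, and it suffices to show that $\mathcal N>n/4$. In dimension one, take $f_i(w)=w^2/2$, and add $\pm nw$ with a random sign to one random component. An algorithm with at most $n/4$ calls misses that component with probability at least $3/4$. In that case its output halves the gap for at most one of the two signs. Its success probability is thus at most $5/8<2/3$.
\end{proof}

\subsection{Index-oblivious methods}

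The last result applies to SVRG, SVRG-2 and SVRG-2BB with any step size rule. It is simpler than Theorem~\ref{thm:lower}, because one heavy component suffices.

\begin{theorem}\label{thm:oblivious}
Let $K\ge1$ and $Q\ge nK$, and let $d$ be sufficiently large. Suppose that an index-oblivious algorithm halves the gap with probability at least $2/3$ on all instances that satisfy \eqref{eq:pointwise} and Assumption~\ref{asm:Q}. Then it needs $\Omega(n\sqrt K)$ calls.
\end{theorem}

\begin{proof}
For $K<1000$, use the bound $n/4$ from the previous proof. Otherwise let $k=\lfloor\sqrt{K/1000}\rfloor$, $H=11$ and $U(w)=\|w\|^2+\frac1k\sum_j\chi_j(w)$. Since $\sum_j\nabla A_j\nabla A_j^T\preceq4\sigma^2I$,
\[
I\preceq\nabla^2U\preceq(4+8\sigma^2/k)I\preceq KI .
\]
Take $f_i=nU$ for one uniformly random $i$, and $f_i(w)=\|w\|^2$ for the others. Both assumptions hold.

Among $nk/4$ calls, the expected number of calls to the heavy component is at most $k/4$. So the counter reaches $k$ with probability at most $1/4$. By Lemma~\ref{lem:hide}, the output has $F(w)\ge8$ with probability at least $1/2$. Since $0\le F_*\le F(\bar w)\le2$ and $F(0)\le11$, the gap is then not halved.
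\end{proof}

\section{Conclusion}

For $n\ge K^{2/3}$, we have determined up to logarithms the dimension-free oracle complexity of finite sums whose components have pointwise condition number $K$. One BB scalar per component and secant, used as a sampling weight, reduces the dependence on the global condition number to logarithms. The resulting $K^{1/3}$ epochs cannot be improved by more than logarithmic factors when $Q\ge nK^{2/3}$, even with exact Hessians.

For $n<K^{2/3}$ our upper and lower bounds do not match in general, and we do not claim that the term $n^{6/11}K^{7/11}$ is optimal. We have not optimized the logarithmic factors or tested the method numerically. It is also open whether the same rate can be reached with the $O(d)$ memory of SVRG.

\begin{thebibliography}{99}
\bibitem{AZ} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18, 2018.
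\bibitem{AS} Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. \emph{ICML}, 2017.
\bibitem{BB} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.
\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{Inside} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. \emph{COLT}, 2021.
\bibitem{Gower} R. M. Gower, N. Le Roux and F. Bach. Tracking the gradients using the Hessian: a new look at variance reducing stochastic methods. \emph{AISTATS}, 2018.
\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{Kov} L. V. Kovalev. Quasiconformal geometry of monotone mappings. \emph{J. London Math. Soc.}, 75:391--408, 2007.
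\bibitem{KMW} L. V. Kovalev, D. Maldonado and J.-M. Wu. Doubling measures, monotonicity, and quasiconformality. arXiv:math/0611110, 2006.
\bibitem{LJ} S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. \emph{ICML}, 2013.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149:1--45, 2015.
\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69:111--147, 1995.
\bibitem{MM} Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. \emph{ICML}, 2020.
\bibitem{SZ} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{J. Mach. Learn. Res.}, 14:567--599, 2013.
\bibitem{Tan} C. Tan, S. Ma, Y.-H. Dai and Y. Qian. Barzilai-Borwein step size for stochastic gradient descent. \emph{NIPS}, 2016.
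\bibitem{TY} H. Tankaria and N. Yamashita. A stochastic variance reduced gradient using Barzilai-Borwein techniques as second order information. arXiv:2208.11075, 2022.
\bibitem{TK} A. Tsedenov and D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495, 2026.
\bibitem{VLZ} D. Vainsencher, H. Liu and T. Zhang. Local smoothness in variance reduced optimization. \emph{NIPS}, 2015.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{XZ} L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM J. Optim.}, 24:2057--2075, 2014.
\bibitem{ZCLZ} X. Zhang, L. Chen, Z. Li and J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.
\end{thebibliography}
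\end{document}
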